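# How Far Composition Sparsity Reaches: And-Or Grammars of Fixed-Size Point Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference with a stochastic And-Or grammar (AOG) in Chomsky normal form is tractable when a data sample contains only polynomially many valid compositions. We ask when this condition can be met by choosing the grammar well. The data samples we consider are arbitrary sets of $n$ terminal instances of $b$ bits each, and the grammar may depend on $n$ and $b$. We show that every distribution whose probabilities are computed exactly in binary by a polynomial-size circuit has a polynomial-size AOG with $\mathrm{poly}(n,b)$ valid compositions in every such sample. The construction is randomized and uses large parameters and deep parses, and we prove that both are necessary. For grammars that generate all the samples with $2^{wb}$ node–parameter pairs and parse height $D$, the optimal number of valid compositions is $2^{\Theta(n/w+n/D)}$ up to polynomial factors, provided that $w\ge 8$ and that $b$ and $D$ are at least a constant multiple of $\log n$. If the precision $b$ is unrestricted, the optimum over all grammars that generate all the samples is $\Theta\big(\binom{n}{\lceil n/3\rceil}\big)$. The lower bounds use no complexity assumption.

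## 1 Introduction

Stochastic And-Or grammars describe how a pattern, such as an image or an event, is assembled from smaller patterns. Tu [1] gave a definition of these grammars that does not depend on the data type and showed that parsing them is NP-hard. The same paper gives a bottom-up inference algorithm for grammars in a generalized Chomsky normal form. The algorithm takes polynomial time under the *composition sparsity assumption*, which bounds the number of valid compositions in a data sample by a polynomial.

The examples offered for this assumption are substrings of sentences and rectangles in images. In both cases a composition is known to have no gaps, because its terminals fill a region. Sets of interest points or time-stamped events are different. A context-free rule sees only the terminals it combines, so it cannot check that no other point of the sample lies between them. A grammar that collects arbitrary points from left to right therefore makes every subset a valid composition. However, sparsity is a property of the grammar, and one model has many grammars. To know how far the tractability result extends, one has to consider all of them.

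Our first contribution is *a sparse grammar for every efficiently computable model* of samples of a fixed size and polynomially bounded precision. In this setting, with polynomial-size parameters allowed, no other sufficient condition for tractability can cover more models than composition sparsity does.

Our second contribution is *a trade-off, tight up to constant factors in the exponent,* between the number of valid compositions, the size of the parameters and the height of the parses. It concerns the model that allows all $n$-element samples, at precision $b\ge4\log n+18$. For polynomial $b$, sparsity is attainable exactly when the parameters have room for $\Omega(n/\log n)$ terminal instances and the parses have height $\Omega(n/\log n)$. With the constant-size parameters required in [1], every normal form grammar of polynomial size has $2^{\Omega(n)}$ valid compositions in some sample, although a single $n$-ary And-rule describes the model with $n+1$. We also show that with unrestricted precision no choice of parameters helps.

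## 2 Composition Sparsity

We use the stochastic context-free AOGs of [1]. Each node instance carries a parameter. An Or-rule selects one child with a given probability and passes its parameter on. An And-rule combines non-overlapping children, tests their parameters with a *parameter relation*, and computes the parameter of the parent with a *parameter function*. As in string grammars, a node may occur more than once on a right-hand side.

Unless stated otherwise, grammars are in the *normal form* required by the inference algorithm. The start symbol $S$ is an Or-node, each And-node has two children that are Or-nodes, and no Or-node has an Or-node as a child.

Let $U$ be the set of possible terminal instances. Except in Section 3.3, $|U|=2^b\ge n\ge4$. An *$n$-sample* is an $n$-element subset of $U$. Our constructions use one terminal node $a$ with a $b$-bit parameter, while the lower bounds allow any number of terminal nodes. Logarithms are binary, $[n]=\{1,\dots,n\}$, and $(n)_j=n(n-1)\cdots(n-j+1)$.

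- A **derivation** is a tree of rule applications rooted at an Or-node, in which all parameter relations and functions are respected and the leaves are distinct elements of $U$. We merge each Or-node with its only child, so a derivation is an ordered binary tree. A *parse* of $X$ is a derivation with root $S$ and leaf set $X$. The grammar *generates* $X$ if $X$ has a parse.
- The **state** of a vertex of a derivation is the pair $(O,\theta)$ consisting of its Or-node and its parameter.
- A **valid composition** in $X$ is a triple $(O,\theta,T)$ such that some derivation has root state $(O,\theta)$ and leaf set $T\subseteq X$. We write $c_G(X)$ for their number.
- A grammar has **memory $w$** if at most $2^{wb}$ states occur in its derivations with at most $n$ leaves. It has **height $D$** if all its parses of $n$-samples have height at most $D$.

The valid compositions are the table entries created by Algorithm 1 of [1]. The count used there is the maximum over composition sizes, which is within a factor $n$ of $c_G(X)$. The *marginal probability* of $X$ is the sum of the probabilities of its parses. A grammar with polynomially many nodes, whose parameters consist of a constant number of $b$-bit numbers, has memory $O(1)$.

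Our running example is the *free model*, in which every $n$-sample is allowed. Outside normal form it is given by the rule $S\to\{a,\dots,a\}$ with $n$ children and no constraint. Its only compositions are the $n$ terminals and the whole sample. The conversion in Appendix C of [1] turns this rule into a grammar in which all $2^n-1$ nonempty subsets give valid compositions. So sparsity has to be assumed of the converted grammar and is not inherited from the original one.

### 2.1 Related Models and Results

Unordered rules are a known source of exponential cost. Barton [2] proved that parsing ID/LP grammars is NP-complete, and Moshier and Rounds [3] showed that these grammars are exponentially more succinct than context-free grammars. Ellul et al. [4] proved an exponential lower bound on the size of context-free grammars for the permutations of $n$ letters, and Filmus [5] generalized their method. These size bounds do not limit the number of valid compositions. Viewed as sets, all the permutations are one sample, which a normal form AOG derives with $2n-1$ compositions.

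Binarization is also known to be costly for linear context-free rewriting systems [6] and for join queries [7]. On the positive side, Liang et al. [8] speed up two-dimensional parsing by imposing geometric constraints on the parses, and Søgaard [9] obtains polynomial charts for unordered grammars by restricting ambiguity. We keep the model fixed and optimize over all grammars, with arbitrary parameter relations and functions. We know of no earlier bounds for this problem.

Several ingredients of our proofs are borrowed. Pruning a tree at random, bounding its survival probability and repeating is the scheme of Garg, Konjevod and Ravi [10]. Dallant and Kozma [11] restrict dynamic programming over subsets to sparse set systems, on a known ground set. The memory lower bound combines color-coding [12] with an exchange argument in the spirit of the interchange lemma [13]. Section 3.3 uses the balanced-subtree argument of [4]. The main new ingredient is a moment bound for random tree automata with few states (Lemma 1).

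### 2.2 Sparse Grammars for Arbitrary Models

**Theorem 1.** *Let $P$ map the $n$-samples to multiples of $2^{-B}$ in $[0,1]$, and suppose that a Boolean circuit of size $C$ computes $P$. There is a normal form stochastic AOG $G$ of height $O(n/\log n)$ such that, for every $n$-sample $X$,*

1. *the marginal probability of $X$ is exactly $P(X)$, and*
2. *$c_G(X)=O(n^8b^4)$.*

*The grammar generates no samples of other sizes, and its parameters have $O(nb)$ bits. Its description length and the time to evaluate its relations and functions are polynomial in $n,b,B,C$. A randomized polynomial-time algorithm constructs it with failure probability at most $2^{1-nb}$.*

The difficulty is to gather the $n$ terminals in one parameter without deriving exponentially many subsets on the way. The grammar cannot see the rest of the sample, but it does know that a list of $k$ terminals has exactly $n-k$ extensions. If each extension is accepted with probability $1/(n-k)$, the expected number of lists stays constant. We show that a polynomially large population of this kind neither dies out nor explodes, on all samples simultaneously. The proof is in Appendices A and B.

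**Corollary 1.** *Let $b$ be polynomial in $n$, and let $P_n$ be distributions on $n$-samples whose probabilities have finite binary expansions. The following are equivalent.*

1. *The functions $P_n$ are computed by polynomial-size circuits.*
2. *The $P_n$ are the marginal probabilities of normal form AOGs of polynomial description length that have polynomially many valid compositions in every $n$-sample.*

*Here a description lists the rules, the rule probabilities in binary, and circuits for the relations and functions.*

One direction is Theorem 1, and the other is the algorithm of [1] with sums in place of maxima.

Some knowledge of the sample size is necessary, since any grammar for the free model has at least $\binom{2n}{n}$ valid compositions in a sample of size $2n$. This knowledge can be moved from the grammar to the data, so that one grammar serves all sizes.

**Proposition 1.** *There are terminal instances $h_{n,b}$ of $\mathrm{poly}(n,b)$ bits with the following property. For every polynomial-time decidable set $\mathcal L$ of samples, there is a single finite normal form AOG $G$, with polynomial-time relations and functions, such that for all $n,b$ and every $n$-sample $X$,*

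1. *$G$ generates $X\cup\{h_{n,b}\}$ if and only if $X\in\mathcal L$, and*
2. *$c_G(X\cup\{h_{n,b}\})$ is polynomial in $n$ and $b$.*

## 3 The Cost of Sparsity

The grammars above have long parameters and deep parses. We now show that this is forced, and we determine what smaller parameters and shallower parses can achieve. Let $c^*(n,b,w,D)$ be the minimum of $\max_X c_G(X)$, where $X$ ranges over the $n$-samples and $G$ ranges over the normal form AOGs of memory $w$ and height $D$ that generate every $n$-sample.

**Theorem 2.** *Let $b\ge4\log n+18$, and let $w,D$ be integers with $8\le w\le n$ and $4\log n+2\le D\le n$. Then*
$$
\frac1{6n}\,2^{\frac{n}{256w}+\frac{n}{20D}}\;\le\;c^*(n,b,w,D)\;\le\;(nb)^{O(1)}\,2^{\frac{9n}{w}+\frac{8n}{D}}.
$$
*The upper bound is attained by a grammar of polynomial size with polynomial-time relations and functions. The lower bound holds for arbitrary relations and functions.*

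The lower bound combines Theorems 3 and 4 below, which also apply to models that allow only an exponentially small fraction of the samples. They bound the number of valid compositions, and hence the running time of the algorithm of [1]. They do not say that inference is hard for other algorithms. For the free model it is trivial.

### 3.1 Parameter Size

**Theorem 3.** *Let $b\ge4\log n+18$ and let $w$ be a positive integer. If a normal form AOG $G$ of memory $w$ generates at least a $2^{-n}$ fraction of the $n$-samples, then some $n$-sample $X$ has*
$$c_G(X)\ge 2^{\,n/(128w)-1}.$$

A state cannot identify a group of many more than $w$ terminals, so such groups have substitutes that the rest of the derivation cannot tell apart. We place $\Omega(n/w)$ groups and their substitutes in one sample, where they can be exchanged independently.

In particular, no conversion to normal form can preserve sparsity in general while using memory $o(n/\log n)$.

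### 3.2 Height

**Theorem 4.** *Let $2^b\ge n^2$ and let $D$ be a positive integer. Suppose that at least a $2^{-n/5}$ fraction of the $n$-samples have a parse of height at most $D$ in a normal form AOG $G$. Then the average $\bar c$ of $c_G(X)$ over all $n$-samples satisfies*
$$1+\bar c\ \ge\ \frac{2^{\,n/(10D)}}{3n}.$$

This bound holds for parameters of any size. A shallow parse splits the sample into a few compositions, and a random sample is unlikely to admit such a split unless compositions are plentiful. For example, a hierarchy of logarithmic height has $2^{\Omega(n/\log n)}$ valid compositions on average.

### 3.3 Precision

The upper bounds above grow with $b$, and some dependence on $b$ is unavoidable.

**Theorem 5.** *Let $U$ be infinite, or finite and sufficiently large in terms of $n$. Every normal form AOG $G$ that generates all $n$-samples has $c_G(X)\ge\binom n{\lceil n/3\rceil}$ for some $n$-sample $X$. Some such AOG has $c_G(X)\le5\binom n{\lceil n/3\rceil}$ for all $n$-samples $X$.*

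Thus for points with real coordinates the optimum is $(3/2^{2/3})^{n}\approx1.89^n$, up to a polynomial factor.

## 4 Conclusion

We have studied composition sparsity over all the grammars of a model, for samples that are arbitrary sets of a fixed size. At polynomial precision, sparse grammars represent exactly the models with polynomial-size circuits. For the free model, in the range of Theorem 2, limiting the memory to $w$ and the height to $D$ costs a factor $2^{\Theta(n/w+n/D)}$. At unrestricted precision that model has no sparse grammar.

Two questions remain. Our sparse grammars are found by a randomized algorithm, and we do not know a deterministic polynomial-time construction. We also have not determined the optimum for precisions between polynomial and the very large values needed in Theorem 5.

## Appendix A: Random Filters

Fix an ordered binary tree $\tau$ in which every internal vertex has two children. Its leaves are numbered $1,\dots,n$ from left to right. For a vertex $u$ whose leaves are $i+1,\dots,i+j$, put
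$$
\rho_u=\frac{(n)_j}{(n-i)_j}=\prod_{g=1}^{j}\frac{n-g+1}{n-i-g+1},\qquad \rho(\tau)=\max_u\rho_u .
$$
Every factor is at least 1, and $\rho_u=1$ if the leaves of $u$ include leaf 1.

Fix an integer $t$ with $2\le t\le nb$. Let $N$ be the least power of two that is at least $8nt^2$, and let $R=2^tN^2$. For each leaf $h$, let $p_h$ be $1/(n-h+1)$ rounded down to $\lceil\log(2n^2)\rceil$ binary places. Then
$$
1-\frac1{2n}\le (n-h+1)\,p_h\le1 .
$$
The *values* of a leaf are the pairs in $U\times[N]$, each consisting of an instance and a *tag*. The values of an internal vertex are the elements of $[R]$.

**Definition 1.** A *random filter* consists of the following $2nt$-wise independent random variables.

- For each leaf $h$ and each of its values, there is a bit that declares the value *open* at $h$ with probability $p_h$.
- For each internal vertex $v$ and each pair $(q,q')$ of values of its children, there is an element $\delta_v(q,q')\in[R]\cup\{\bot\}$. It equals each element of $[R]$ with probability $1/(NR)$.

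Each variable is indexed by $O(b+t)$ bits and can be sampled exactly from $O(b+t)$ fair bits. We obtain all of them by evaluating a uniformly random polynomial of degree less than $2nt$ over a binary field of size $2^{O(b+t)}$ [14]. The values of this polynomial at any $2nt$ distinct points are independent and uniform. Hence a filter can be sampled and evaluated in time polynomial in $n$ and $b$.

**Definition 2.** A *candidate* at $u$ on a set $X\subseteq U$ assigns a value to every vertex of the subtree at $u$, so that the instances at the leaves are distinct elements of $X$. It is a *run* if all its leaf values are open and the value of each internal vertex $v$ is $\delta_v$ applied to the values of its children. The *list* of a run is its sequence of instances from left to right. We write $Z_u(X)$ for the number of runs at $u$ on $X$.

Runs that reach the same value are treated alike from then on, so they are strongly correlated. The next lemma shows that this does little harm to the first $t$ moments.

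**Lemma 1.** *For every $n$-sample $X$, vertex $u$ and integer $1\le r\le t$,*
$$\mathbb E\,[Z_u(X)^r]\le2\,(rN\rho_u)^r .$$
*At the root, $\mathbb E\,[Z_{\mathrm{root}}(X)]\ge N/2$.*

*Proof.* The $r$-th moment is the sum, over $r$-tuples of candidates at $u$, of the probability that all of them are runs. All vertices in this proof lie in the subtree at $u$, whose leaves are $i+1,\dots,i+j$.

Given a tuple, let $\pi_v$ be the partition of $[r]$ according to the value at $v$. For an internal vertex $v$, let $\mu_v$ be the partition according to the pair of values at the children of $v$. For a leaf, let $\mu_v=\pi_v$. If some $\mu_v$ does not refine $\pi_v$, the probability is zero, because $\delta_v$ is a function. We discard those tuples. For the others, define the nonnegative integers
$$
J_v=|\mu_v|-|\pi_v|,\qquad d_v=|\mu_{\mathrm{parent}(v)}|-|\pi_v|\quad(v\ne u),
$$
where $|\cdot|$ counts classes. Call the system of all these partitions the *pattern* of the tuple.

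We first bound the contribution of one pattern. A tuple involves fewer than $2nt$ random variables, so its probability is
$$
\prod_{h\text{ leaf}}p_h^{|\pi_h|}\prod_{v\text{ internal}}(NR)^{-|\mu_v|}.
$$
There are at most $R^{|\pi_v|}$ ways to choose the values at an internal vertex $v$. Choose the leaf values from left to right. At leaf $i+g$, pick one candidate from each class. Its instance must differ from its $g-1$ earlier instances, so the class has at most $(n-g+1)N$ possible values. Since $p_{i+g}\le1/(n-i-g+1)$ and there are at most $r$ classes, the pattern contributes at most
$$
\rho_u^{\,r}\,N^{E}\,R^{-\sum_vJ_v},\qquad\text{where}\quad E=\sum_{h\text{ leaf}}|\mu_h|-\sum_{v\text{ internal}}|\mu_v| .
$$
Each internal vertex has two children, so
$$
\sum_{v\ne u}d_v=2\sum_{v\text{ internal}}|\mu_v|-\sum_{v}\big(|\mu_v|-J_v\big)+|\pi_u|=-E+\sum_vJ_v+|\pi_u| .
$$
Substituting for $E$ and using $|\pi_u|\le r$, the contribution is at most
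$$
(N\rho_u)^r\prod_{v\ne u}N^{-d_v}\prod_{v\text{ internal}}(N/R)^{J_v}.
$$

Next we count the patterns with given numbers $d_v$ and $J_v$, working down from $u$.

- There are at most $r^r$ choices of $\pi_u$.
- The partition $\mu_v$ arises from $\pi_v$ by splitting off a subset of a class $J_v$ times. This gives at most $2^{rJ_v}$ choices.
- For $v\ne u$, the partition $\pi_v$ arises from $\mu_{\mathrm{parent}(v)}$ by merging two classes $d_v$ times. This gives at most $r^{2d_v}$ choices.

Summing over all the numbers $d_v$ and $J_v$ gives
$$
\mathbb E\,[Z_u(X)^r]\le(rN\rho_u)^r\prod_{v\ne u}\ \sum_{d\ge0}\Big(\frac{r^2}{N}\Big)^{d}\ \prod_{v\text{ internal}}\ \sum_{J\ge0}\Big(\frac{2^rN}{R}\Big)^{J}.
$$
There are fewer than $3n$ geometric series, each with ratio at most $1/(8n)$. Their product is at most $(1-\frac1{8n})^{-3n}\le8/5$. This proves the first claim.

At the root there are $n!\,N^nR^{n-1}$ candidates, and each is a run with probability $(NR)^{-(n-1)}\prod_hp_h$. The expected number of runs is therefore $N\,n!\prod_hp_h\ge N(1-\frac1{2n})^n\ge N/2$. ∎

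**Lemma 2.** *Take $W=64nb$ independent random filters and put $\Lambda=tN\rho(\tau)\,2^{4nb/t}$. With probability at least $1-2^{1-nb}$, the following hold for every $n$-sample $X$.*

1. *Some filter has a run at the root on $X$.*
2. *Every filter has at most $\Lambda$ runs on $X$ at every vertex.*

*Proof.* There are at most $2^{nb}$ samples. By the Cauchy–Schwarz inequality and Lemma 1, a single filter satisfies
$$
\Pr[Z_{\mathrm{root}}(X)>0]\ge\frac{(N/2)^2}{2(2N)^2}=\frac1{32}.
$$
So the first property fails for some sample with probability at most $2^{nb}(31/32)^{64nb}\le2^{-nb}$.

Markov's inequality for the $t$-th moment gives $\Pr[Z_u(X)>\Lambda]\le2\cdot2^{-4nb}$. By a union bound over samples, filters and vertices, the second property fails with probability at most $256n^2b\,2^{-3nb}$. This is at most $2^{-nb}$ because $nb\ge8$. ∎

We call filters with these two properties *good*. Their total number of runs on an $n$-sample is at most
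$$
2nW\Lambda=O(n^3b\,t^3)\,\rho(\tau)\,2^{4nb/t}.\tag{1}
$$
If $\Lambda$ is polynomial, all runs on a set of at most $n$ instances can be listed bottom-up in polynomial time, because that set is contained in an $n$-sample.

**Lemma 3.** *For every $K>0$ there is a tree $\tau$ with $n$ leaves, height at most $4n/K+2\log n+1$, and $\rho(\tau)\le8n2^K$.*

*Proof.* For $i=1,\dots,\lfloor\log n\rfloor+1$, let phase $i$ consist of the leaves $h$ with $n/2^i<n-h+1\le n/2^{i-1}$. It has at most $\lceil n/2^i\rceil$ leaves. Cut it into blocks of $\lceil K/(i+2)\rceil$ consecutive leaves, the last block possibly being shorter. The total number of blocks is at most
$$
\sum_i\Big(\frac{n(i+2)}{2^iK}+1\Big)\le\frac{4n}K+\log n+1 .
$$
Put a tree of height at most $\lceil\log n\rceil$ on each block. Then attach the blocks one at a time, from left to right, to the tree built so far. This gives the stated height.

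The vertices that join blocks lie above leaf 1, so they have $\rho_u=1$. Now let $u$ lie within a block of phase $i$. Suppose that it has $j$ leaves, the first being $h$, and put $m=n-h+1\ge j$. Then
$$
\rho_u=\binom nj\Big/\binom mj\le\Big(\frac{en}m\Big)^j\le2^{(i+2)j}\le2^{K+i+2}\le8n2^K .\qquad∎
$$

## Appendix B: Construction of the Grammars

In each construction, $L$ is an Or-node with the single rule $L\to a$.

### B.1 Proof of Theorem 1

Take $t=nb$, the tree of Lemma 3 with $K=\log n$, and good filters. The height is $O(n/\log n)$, and the bound (1) is $O(n^8b^4)$.

Represent each leaf of $\tau$ by $L$. Represent each internal vertex $v$ other than the root by an Or-node $O_v$ with the single rule $O_v\to A_v$. The children of the And-node $A_v$ are the nodes representing the children of $v$. Parameters are lists of instances, and the parameter function concatenates them. The parameter relation holds if the concatenation is the list of a run at $v$ in some filter. By the remark after Lemma 2, this can be tested in polynomial time.

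Put $q_i=2^{-i}$ for $1\le i\le B$ and $q_{B+1}=2^{-B}$, so that $\sum_iq_i=1$. Write $P(X)=\sum_i\varepsilon_i(X)q_i$ with $\varepsilon_i(X)\in\{0,1\}$, using the binary expansion when $P(X)<1$ and all ones when $P(X)=1$.

The start symbol has the rules $S\to A^{(i)}$ with probabilities $q_i$. The children of each $A^{(i)}$ represent the children of the root, and its parameter function returns null. Its relation holds if the concatenated list consists of $n$ distinct instances, forming a set $X$, and

- the list is the lexicographically first list of a root run on $X$, over all filters, and
- $\varepsilon_i(X)=1$.

These conditions can also be tested in polynomial time.

Every $n$-sample $X$ has a root run, so the first list exists. It passes all the lower relations, because the restriction of a run to a subtree is a run. A parse is determined by its list and its index $i$. Hence $X$ has exactly one parse for each $i$ with $\varepsilon_i(X)=1$, this parse has probability $q_i$, and there are no others. The marginal probability is $P(X)$.

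There are $n$ valid compositions at $L$ and at most one at $S$. Every other valid composition is determined by a run, so (1) bounds their number. ∎

### B.2 Proof of Proposition 1

Let $\tau$ be the tree that attaches the leaves one at a time from left to right, so $\rho(\tau)=n$. Let $v_k$ be its vertex with leaves $1,\dots,k$. Take $t=nb$. Let $h_{n,b}$ be an instance of a new terminal node $H$ whose parameter consists of $n$, $b$, good filters and an empty list. The rules are
$$
S\to A',\qquad O\to H\mid A,\qquad A\to\{O,L\},\qquad A'\to\{O,L\},\qquad L\to a,
$$
where the two rules of $O$ have probability $1/2$ each.

The rule for $A$ appends the new instance to the list. It requires the result to have some length $k<n$ and to be the list of a run at $v_k$. The rule for $A'$ requires the extended list to be that of a root run whose set of instances is in $\mathcal L$, and it returns null. Both tests are cut off at a polynomial time bound that suffices for good filters.

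The first claim follows from property 1 of Lemma 2, and the second from (1). ∎

### B.3 Proof of the Upper Bound in Theorem 2

Take $t=\lfloor wb/2\rfloor$, the tree of Lemma 3 with $K=8n/D$, and good filters. The height is at most $D/2+2\log n+1\le D$.

Represent the leaves by $L$ and the root by $S$. For each filter $\phi$, represent every other vertex $v$ by an Or-node $O_{\phi,v}$ with a parameter in $[R]$.

Create one And-node for each filter $\phi$, each internal vertex $v$, and each assignment of tags to those children of $v$ that are leaves. It is an alternative of the Or-node representing $v$, and its children are the nodes representing the children of $v$. The tags and the parameters of the children determine values $q,q'$. The relation holds if the leaf values among them are open and $\delta_v(q,q')\ne\bot$ in filter $\phi$. The function returns $\delta_v(q,q')$, or null at the root. The alternatives of each Or-node are equally likely. The grammar has $O(WnN^2)$ nodes.

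Derivations from $O_{\phi,v}$ correspond to runs of filter $\phi$ at $v$, and parses correspond to root runs. So every $n$-sample is generated. Since $4nb/t\le9n/w$, the bound (1) gives
$$c_G(X)\le(nb)^{O(1)}\,2^{9n/w+8n/D}.$$

It remains to check the memory. As $N<16nt^2$, the number of states is at most
$$2^b+1+WnR\le2^b+1+2^{14}n^4\,b\,t^4\,2^t .$$
The hypotheses give $t\ge4b\ge104$. Hence $2^{14}n^4\le2^b\le2^{t/4}$ and $bt^4\le t^5\le2^{t/2}$. So there are at most $2^{t/4}+1+2^{7t/4}\le2^{2t}\le2^{wb}$ states. ∎

## Appendix C: Lower Bounds

Call a set *derivable* if it is the leaf set of a derivation. This property does not depend on the sample that contains the set. Distinct derivable subsets of $X$ give distinct valid compositions in $X$.

### C.1 Proof of Theorem 3

*Step 1: many derivable sets of one size.* In a parse, move from the root to the child with more leaves until at most $n/2$ leaves remain. More than $n/4$ leaves then remain. So every generated $n$-sample contains a derivable set with size in $(n/4,n/2]$.

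Let $M_k$ be the number of derivable $k$-sets. A fixed $k$-set lies in a uniformly random $n$-sample with probability at most $(n/2^b)^k$. Hence for some $k\in(n/4,n/2]$,
$$
M_k\ge\frac{2^{-n}}{n}\Big(\frac{2^b}n\Big)^k\ge2^{k(b-\log n-8)} .
$$

*Step 2: a common shape and coloring.* Choose one derivation for each derivable $k$-set. Color the elements of $U$ independently and uniformly with $k$ colors. A derivation has its $i$-th leaf colored $i$, for all $i$, with probability $k^{-k}$. Fix a coloring for which at least this fraction of the derivations do so, and keep only those.

There are at most $4^k$ ordered binary trees with $k$ leaves. Keep the derivations with the most frequent shape. The logarithm of their number is at least
$$
k\big(b-\log n-8-\log(4k)\big)\ge k(b-2\log n-9)\ge kb/2 .
$$

*Step 3: cutting the shape into pieces.* Process the vertices of the shape bottom-up. Whenever a vertex has at least $4w$ unassigned leaves below it, mark it and assign these leaves to it. Finally, mark the root and assign any remaining leaves to it. At most $k/(4w)+1$ vertices are marked, and each is assigned fewer than $8w$ leaves.

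The *piece* of a marked vertex $v$ consists of the vertices whose nearest marked ancestor is $v$, where a vertex counts as its own ancestor. The leaves in this piece are those assigned to $v$.

Group the remaining derivations by their states at the marked vertices, and let $\mathcal F$ be a largest group. It is nonempty, and
$$
\log|\mathcal F|\ge\frac{kb}2-\Big(\frac k{4w}+1\Big)wb=\frac{kb}4-wb .
$$

*Step 4: exchanging pieces.* For each marked $v$, let $\mathcal F_v$ be the set of tuples of instances that members of $\mathcal F$ place on the leaves assigned to $v$. Choose any one tuple from each $\mathcal F_v$, and copy the piece of $v$ from a member of $\mathcal F$ that has this tuple.

The result is a derivation. Indeed, all members of $\mathcal F$ agree on the states of the marked vertices, so every rule application sees the same states as in the derivation it was copied from. The leaves are distinct because their colors are distinct. The colors also show that different choices of tuples give different leaf sets.

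Let $z$ be the number of marked vertices with $|\mathcal F_v|\ge2$. The members of $\mathcal F$ have different leaf sets, so $|\mathcal F|\le\prod_v|\mathcal F_v|\le2^{8wbz}$. Therefore
$$
z\ge\frac k{32w}-\frac18\ge\frac n{128w}-1 .
$$
Take two tuples from each of these $z$ sets $\mathcal F_v$ and one from each of the others. Together they contain at most $2k\le n$ instances. Any $n$-sample containing these instances has at least $2^z$ derivable subsets. ∎

### C.2 Proof of Theorem 4

Let $\beta_k$ be the fraction of the $k$-subsets of $U$ that are derivable. By linearity of expectation, $\binom nk\beta_k\le\bar c$.

In a parse of height at most $D$, walk from the root to a leaf, always moving to a child with at least as many leaves as its sibling. The siblings passed on the way and the final leaf partition the sample into at most $D+1$ derivable sets, each of size at most $n/2$.

Draw $x_1,\dots,x_n$ independently and uniformly from $U$. Since $|U|\ge n^2$, they are distinct with probability at least $1/2$, and in that case they form a uniformly random $n$-sample. So with probability at least $2^{-n/5}/2$, there is an ordered partition of $[n]$ into $m\le D+1$ parts, of sizes $k_1,\dots,k_m\le n/2$, such that each part indexes distinct elements forming a derivable set.

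For a fixed partition, the events for the different parts are independent, so all of them hold with probability at most $\prod_i\beta_{k_i}$. The sum over the partitions with given sizes is at most
$$
\frac{n!}{\prod_ik_i!}\prod_{i=1}^m\frac{\bar c}{\binom n{k_i}}
=\frac{\bar c^{\,m}\,n!}{\prod_i(n)_{k_i}}
\le(1+\bar c)^{D+1}\,en\Big(\frac2e\Big)^n .
$$
Here we used $(n)_k\ge(n/2)^k$ for $k\le n/2$, and $n!\le en(n/e)^n$.

A sequence of sizes is determined by its proper partial sums, of which there are at most $D$. So there are at most $n^D$ sequences. As $\log(e/2)>2/5$, we obtain
$$
\big(n(1+\bar c)\big)^{D+1}\ge\frac{2^{-n/5}(e/2)^n}{2e}\ge\frac{2^{n/5}}6 .
$$
The theorem follows from $D+1\le2D$ and $6^{1/(D+1)}\le3$. ∎

### C.3 Proof of the Lower Bound in Theorem 2

Theorem 3 gives $c^*\ge2^{n/(128w)}/2$. Since $c^*\ge1$, Theorem 4 gives $c^*\ge2^{n/(10D)}/(6n)$. The geometric mean of these two bounds is at least the stated one. ∎

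### C.4 Proof of Theorem 5

Put $\kappa=\lceil n/3\rceil$. Ramsey's theorem states that for all $k$ and $m$, every two-coloring of the $k$-subsets of a sufficiently large set is constant on the $k$-subsets of some $m$-set. Apply it successively for $k=1,\dots,n$, coloring sets by whether they are derivable. This gives an $n$-sample $X$ in which, for each $k$, either all $k$-subsets are derivable or none is.

In a parse of $X$, move to the larger child until at most $2n/3$ leaves remain. This yields a derivable set of some size $k\in(n/3,2n/3]$. Hence $c_G(X)\ge\binom nk\ge\binom n\kappa$.

For the upper bound, write $n=k_1+k_2+k_3$ with $1\le k_i\le\kappa$. Let $O_1$ derive a single terminal. Using one And-node in each case, let

- $O_k$ combine $O_{k-1}$ and $O_1$, for $2\le k\le\kappa$;
- $O'$ combine $O_{k_1}$ and $O_{k_2}$;
- $S$ combine $O'$ and $O_{k_3}$.

All relations are true and all functions return null. Every $n$-sample $X$ is generated, and
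$$
c_G(X)=\sum_{k=1}^{\kappa}\binom nk+\binom n{k_3}+1 .
$$
For $k\le\kappa$ we have $\binom n{k-1}\big/\binom nk\le\frac{n+2}{2n+1}\le\frac23$. So the sum over $k$ is at most $3\binom n\kappa$, and $c_G(X)\le5\binom n\kappa$. ∎
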